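# Uncapacitated Lot-Sizing with Sales and Safety Stocks on a Scenario Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of uncapacitated lot-sizing with sales and safety stocks when the data, assumed non-negative, are given on a scenario tree with $n$ nodes. The problem is known to be polynomial for a single scenario, and also when the sales are replaced by fixed demands. We solve the general case by dynamic programming in $n^{\frac12\log_2 n+O(1)}$ arithmetic operations. Under the Strong Exponential Time Hypothesis the constant $\frac12$ cannot be lowered, even if there are no safety stocks and only the sales bounds are random. Finally we show, with no complexity assumption, that for infinitely many $n$ there is an instance whose convex hull has no extended formulation with fewer than $n^{0.29\log_2 n}$ inequalities.

**Keywords:** lot-sizing, lost sales, scenario trees, dynamic programming, quasi-polynomial time, extended formulations.

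## 1 Introduction

Loparic, Pochet and Wolsey [13] studied the uncapacitated lot-sizing problem $ULS^3$, in which the planner chooses sales between zero and an upper bound and must respect lower bounds on stocks. They gave a polynomial algorithm and described the convex hull of solutions. Algorithms for related lost-sales models appear in [9]. Sales bounds are forecasts, and safety stocks are held because forecasts can be wrong. So it is natural to ask what becomes of these results when the data are revealed along a scenario tree.

With fixed demands in place of sales, a scenario tree causes no loss of tractability. Guan and Miller [6] solve the problem in time polynomial in the size of the tree, and Guan [4] treats backlogging and constant capacities. Valid inequalities and extended formulations can be found in [3], [5], [17]. The NP-hardness result of [8] concerns independent demands, for which the tree is exponentially larger than the input. Models with lost sales on a tree have been attacked by branch-and-cut [15], but we know of no complexity result for the single-item problem. We show that, under standard hypotheses, it is neither polynomial nor NP-hard.

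Below we formulate the problem, derive a recursion for it, and then summarize the results.

An instance of $SULS^3$ (stochastic $ULS^3$) consists of a rooted tree with nodes $1,\dots,n$ and an initial stock $L_0$. Node $1$ is the root, $a(i)$ is the parent of $i$ (with $a(1)=0$), and $C(i)$ is the set of children of $i$. The nodes at depth $t-1$ form period $t$, and all leaves lie in period $T$. A *scenario* is a path from the root to a leaf. Node $i$ has a probability $\pi_i$, a sales bound $u_i$, a safety stock $L_i$, a price $p_i$, unit production and storage costs $c_i$ and $h_i$, and a set-up cost $f_i$. All data are non-negative and rational, and the unit of quantity is chosen so that the $u_i$ and $L_i$ are integers. We write $\lambda$ for the largest encoding length of a number in the data. Logarithms are to base 2.

With variables $x_i$ for production, $v_i$ for sales, $s_i$ for the closing stock and $y_i$ for the set-up at node $i$, the problem is

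$$\max\ \sum_{i=1}^n \pi_i\,(p_iv_i-c_ix_i-f_iy_i-h_is_i)$$

subject to $s_0=L_0$ and, for $i=1,\dots,n$,

$$s_{a(i)}+x_i=v_i+s_i, \tag{1}$$
$$0\le v_i\le u_i, \tag{2}$$
$$s_i\ge L_i, \tag{3}$$
$$0\le x_i\le My_i,\qquad y_i\in\{0,1\}, \tag{4}$$

where $M=\sum_i u_i+\max_i L_i$. Let $X$ be the set of feasible points $(x,y,v)$. As in [13], fixed demands of either sign can be absorbed into the $L_i$ by translating the stock variables. Thus the model contains both $ULS^3$ and the fixed-demand problem on a tree.

The coefficients of the stock variables in (1) form the transpose of a node-arc incidence matrix. So for fixed $y$ the constraints are totally unimodular, and all vertices of $\mathrm{conv}(X)$ are integral.

To obtain a recursion, we absorb the probabilities into the objective coefficients and scale these to integers. Let (P) be the problem obtained by dropping (3), requiring in (4) only that $x_i\geq 0$, $y_i\in\{0,1\}$ and $x_i=0$ when $y_i=0$, and subtracting $K\sum_i(L_i-s_i)^+$ from the objective. Here

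$$K=1+f_1+c_1M+\sum_i\big(p_iu_i+h_i(L_0+2M)\big).$$

As $s_i\ge-M$, an integral solution of (P) that violates (3) has value at most $\sum_i(p_iu_i+h_iM)-K$. This is less than the value of producing $M$ at the root and doing nothing else. So an integral optimal solution of (P) satisfies (3). Lowering every $x_i>M$ to $M$ preserves (3) and does not reduce the profit. It therefore suffices to find an integral optimal solution of (P).

For a function $V:\mathbb R\to\mathbb R$, define

$$(\mathrm{Sell}_{p,u}V)(s)=\max_{0\le v\le u}\{V(s-v)+pv\},$$
$$(\mathrm{Make}_{c,f}V)(s)=\max\Big\{V(s),\ \max_{x\ge0}\{V(s+x)-cx-f\}\Big\}.$$

Let $V_i(s)$ be the optimal value of (P) in the subtree rooted at $i$ when the incoming stock is $s$. Then

$$G_i(s)=-h_is-K(L_i-s)^++\sum_{j\in C(i)}V_j(s),\qquad V_i=\mathrm{Make}_{c_i,f_i}\,\mathrm{Sell}_{p_i,u_i}\,G_i, \tag{5}$$

and the optimal value is $V_1(L_0)$.

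Recursions with non-convex piecewise linear or quadratic value functions on trees are familiar [2], [6], [12]. The difficulty is always to bound the number of pieces. Without sales, it suffices to consider stock levels determined by cumulative demands [6]. With sales, a stock level may involve the bounds $u_j$ of an arbitrary set of ancestors, and that argument is lost.

The rest of the paper is organized as follows. In Section 2 we show that (5) can be evaluated in $n^{\frac12\log n+O(1)}$ arithmetic operations. The count is polynomial if each scenario branches a bounded number of times, or if the tree branches at every node other than the leaves. In Section 3 we prove that, under the Strong Exponential Time Hypothesis, no algorithm runs in time $n^{(\frac12-\epsilon)\log n}\lambda^{O(1)}$. Bounds of the form $n^{\Theta(\log n)}$ are known for the number of breakpoints of parametric shortest paths [1], [7], but we do not use them. In Section 4 we show unconditionally that $\mathrm{conv}(X)$ has no compact extended formulation in general. Section 5 lists some extensions and open questions.

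## 2 The Algorithm

We begin with a small example. Let $V(s)$ be minus the distance from $s$ to $\{0,3,6\}$. This function has peaks at $0,3,6$ and two troughs between them. The operator $\mathrm{Sell}_{0,1}$ turns the peaks into plateaus $[0,1]$, $[3,4]$, $[6,7]$, and so doubles the number of points at which the slope decreases. If this could happen at every node, the recursion would be exponential. However the two ends of a plateau are not separated by a trough, and a further sale can split at most one of them. This suggests counting groups of breakpoints as well as single breakpoints.

In this section a *function* is a continuous piecewise linear function on $\mathbb R$ with finitely many breakpoints. We use the following terms.

1. A breakpoint is *concave* if the slope decreases there, and *convex* if it increases.
2. A *run* is a maximal sequence of concave breakpoints with no convex breakpoint between them.
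3. $\kappa(V)$ is the number of breakpoints of $V$, and $\rho(V)$ is the number of runs.

Two concave breakpoints lie in the same run if and only if $V$ is concave between them.

Let $R$ be the set of concave breakpoints of $V$. If the maximum of a function over an interval is attained, but not at an endpoint, then the smallest maximizer is a concave breakpoint. Hence

$$(\mathrm{Sell}_{p,u}V)(s)=\max\Big\{V(s),\ V(s-u)+pu,\ \max_{r\in R\cap[s-u,s]}\{V(r)+p(s-r)\}\Big\}, \tag{6}$$

and, if the last slope of $V$ is at most $c$,

$$(\mathrm{Make}_{c,f}V)(s)=\max\Big\{V(s),\ \max_{r\in R,\ r\ge s}\{V(r)-c(r-s)-f\}\Big\}. \tag{7}$$

Both operators preserve continuity, piecewise linearity and the last slope. By induction all functions in (5) have non-positive last slope, so (7) always applies.

**Theorem 2.1** *$SULS^3$ can be solved with $n^{\frac12\log n+O(1)}$ arithmetic operations, on numbers whose length is polynomial in $n$ and $\lambda$.*

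The proof rests on three lemmas. Together they say that only addition can create runs, and that the two operators add only a few breakpoints per run.

**Lemma 2.2** *For functions $V$ and $g$, we have $\kappa(V+g)\le\kappa(V)+\kappa(g)$ and $\rho(V+g)\le\rho(V)+\kappa(g)$.*

**Proof.** Away from the breakpoints of $g$, the functions $V$ and $V+g$ have the same breakpoints, of the same types. Inserting a breakpoint, deleting one, or changing its type increases the number of runs by at most one. ∎

**Lemma 2.3** *If $W=\mathrm{Sell}_{p,u}V$, then $\rho(W)\le\rho(V)$ and $\kappa(W)\le\kappa(V)+\rho(V)$. Every concave breakpoint of $W$ has the form $r$ or $r+u$ with $r\in R$.*

**Proof.** Suppose $u>0$, as otherwise $W=V$. Subtracting $ps$ from both functions, we may assume that $p=0$. Then $W(s)$ is the maximum of $V$ over the window $[s-u,s]$. Let $r(s)$ be the largest maximizer.

The map $r(\cdot)$ is non-decreasing. Indeed, if $s<s'$ and $r(s)>r(s')$, then both points lie in both windows and so have the same value. This contradicts the choice of $r(s')$.

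Suppose that $V$ is concave on an interval $J$ containing $r(s)$ and $r(s')$. By monotonicity, for $t\in[s,s']$ we have $W(t)=\max\{V(r):r\in J,\ t-u\le r\le t\}$. Therefore

$$W\text{ is concave on }[s,s']. \tag{8}$$

If $V$ has $\nu$ convex breakpoints, the line splits into $\nu+1$ intervals on which $V$ is concave. Their preimages under $r(\cdot)$ split the line into at most $\nu+1$ intervals, and by (8) $W$ is concave on each. So $W$ has at most $\nu$ convex breakpoints.

Now let $s$ be a concave breakpoint of $W$, and let $r=r(s)$. We have $W(s+\delta)\ge V(r+\delta)$ for all $\delta$, with equality at $\delta=0$. Comparing left and right slopes shows that $r\in R$. If $r$ were interior to the window, then $W\ge W(s)$ near $s$, which is impossible at a concave breakpoint. So $s=r$ or $s=r+u$.

If both $r$ and $r+u$ arise in this way from the same $r$, then $r$ is the largest maximizer of $V$ on both $[r-u,r]$ and $[r,r+u]$. So the left slope of $V$ at $r$ is non-negative and the right slope is negative. Each run contains at most one such point. Thus $W$ has at most $|R|+\rho(V)$ concave breakpoints, and the bound on $\kappa(W)$ follows.

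Finally, by (8), concave breakpoints in different runs of $W$ are sent by $r(\cdot)$ to different runs of $V$. So $\rho(W)\le\rho(V)$. ∎

**Lemma 2.4** *If the last slope of $V$ is at most $c$ and $W=\mathrm{Make}_{c,f}V$, then $\rho(W)\le\rho(V)$ and $\kappa(W)\le\kappa(V)+2\rho(V)+2$. Every concave breakpoint of $W$ lies in $R$.*

**Proof.** Subtracting $cs$ from both functions, we may assume that $c=0$. Then $W=\max\{V,\bar V-f\}$, where $\bar V(s)=\max_{r\ge s}V(r)$.

The set $U=\{s:W(s)>V(s)\}$ is a finite union of disjoint open intervals, which we call its components. On $U$ we have $\bar V>V$, so $\bar V$ is locally constant there. Hence $W$ is constant on each component. Outside $U$, the function $W\geq V$ touches $V$. It follows that every concave breakpoint of $W$ lies in $R\setminus U$.

We claim that

$$\text{if }s,s'\notin U\text{ and }V\text{ is concave on }[s,s'],\text{ then }[s,s']\cap U=\emptyset. \tag{9}$$

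Suppose that $t\in(s,s')\cap U$, and choose $r>t$ with $V(r)-f>V(t)$. As $s\notin U$, we have $V(s)\ge V(r)-f>V(t)$. By concavity $V$ decreases on $[t,s']$. Therefore $r>s'$ and $V(r)-f>V(s')$, contradicting $s'\notin U$.

By (9), if two concave breakpoints of $W$ lie in one run of $V$, then $W=V$ between them. So they lie in one run of $W$, and $\rho(W)\le\rho(V)$.

Let $(s_1,s_2)$ and $(s_3,s_4)$ be consecutive components, with $s_2\le s_3$. The slope of $V$ is positive just before $s_2$ and negative just after $s_3$. So the gap $[s_2,s_3]$ contains a point of $R$. By (9), the points obtained from different gaps lie in different runs of $V$. Thus $U$ has at most $\rho(V)+1$ components. Each breakpoint of $W$ is a breakpoint of $V$ or an endpoint of a component, which gives the bound on $\kappa(W)$. ∎

Consider now a partition $\mathcal P$ of the nodes into paths directed away from the root. Let $|P|$ be the number of nodes of $P$, and define

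$$w(\mathcal P)=\max_{\text{scenarios}}\ \prod_{P\in\mathcal P\text{ meeting the scenario}}6|P|.$$

**Proposition 2.5** *Let $w=w(\mathcal P)$ for any such partition. Then all the functions $G_i$, $\mathrm{Sell}_{p_i,u_i}G_i$ and $V_i$ have at most $nw$ breakpoints. Moreover $SULS^3$ can be solved with $O(n^2w\log(nw))$ arithmetic operations, on numbers whose length is polynomial in $n$ and $\lambda$.*

**Proof.** Let $P\in\mathcal P$ have first node $j$. Let $n_j$ be the size of the subtree rooted at $j$, and let $w_j$ be the value of $w$ for this subtree. We show by induction, from the leaves up, that the functions computed at the nodes of $P$ have at most $n_jw_j$ breakpoints.

Let $J$ be the set of nodes outside $P$ whose parent is in $P$. Each of them is the first node of a path of $\mathcal P$. Put

$$\beta=|P|+\sum_{l\in J}\kappa(V_l).$$

Start with the zero function and move up $P$. At node $i$ we add a function, namely the stock term in (5) plus $\sum_{l\in C(i)\cap J}V_l$, and then apply Sell and Make. The added functions have at most $\beta$ breakpoints in total. By Lemmas 2.2–2.4, the number of runs never exceeds $\beta$. The number of breakpoints therefore never exceeds

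$$\beta+|P|(3\beta+2)\le6|P|\beta.$$

Let $w'=\max(\{1\}\cup\{w_l:l\in J\})$. By induction $\beta\le n_jw'$, and by definition $w_j=6|P|w'$. This proves the first assertion.

We store each function as a sorted list of pieces. At any node the summands of $G_i$ have $O(nw)$ breakpoints in total, so $G_i$ is found by sorting. After subtracting $ps$ or $cs$, the inner maximum in (6) or (7) is a step function, which is found by one sweep using a heap. It remains to take the upper envelope of at most three lists. So each node takes $O(nw\log(nw))$ operations.

By the last assertions of Lemmas 2.3 and 2.4, all concave breakpoints are integers in $[0,M]$. By (6) and (7), each new piece either is an integral translate of an old piece, or has slope $p$ or $c$ and passes through $(r,V(r))$ or $(r,V(r)-f)$ for some $r\in R$. By induction all slopes and intercepts are integers. They have polynomial length, because each slope is a signed sum of at most $2n$ objective coefficients of (P), and $V(r)$ is the value of a subproblem of (P) with incoming stock in $[0,M]$.

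Finally, starting from $s=L_0$ and following the maximizers in (6) and (7) gives an integral optimal solution of (P). ∎

**Proof of Theorem 2.1.** We use the heavy paths of Sleator and Tarjan [16], continuing the path through each node to a child with the largest subtree. The subtree of any other child has less than half the size of its parent's subtree. So the successive paths met by a scenario have at most $n,n/2,n/4,\dots$ nodes, and

$$\log w(\mathcal P)\le\sum_{l=0}^{\lfloor\log n\rfloor}(\log6+\log n-l)=\tfrac12\log^2n+O(\log n).$$

The result follows from Proposition 2.5. ∎

Call a node *branching* if it has more than one child.

**Corollary 2.6** *If each scenario contains at most $k$ branching nodes, $SULS^3$ can be solved in time $n^{k+O(1)}\lambda^{O(1)}$. It can be solved in polynomial time if $T=O(\log n)$, and in particular if every node other than the leaves is branching.*

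**Proof.** Cutting the tree below each branching node gives $w\le(6T)^{k+1}$. Partitioning it into single nodes gives $w=6^T$. ∎

The partition is needed only in the analysis, so one algorithm achieves all these bounds.

## 3 $SULS^3$ with Zero Safety Stocks and Deterministic Costs

Call an instance *simple* if the initial stock, the safety stocks and the storage costs are zero, and $p_i,c_i,f_i$ depend only on the period of $i$. Then only the sales bounds are random. We show that Theorem 2.1 is essentially best possible even for simple instances. For the moment we allow negative prices and a charge on the final stock; both will be removed later.

Again we start with an example. A stock of $t$ units enters a node with two successor paths, and each path must end with no stock. On the first path, one unit can be disposed of at cost $1$ and two more at cost $4$ each. On the second path $4$ units are needed, so $4-t$ must be produced, at cost $9+2x$ or $1+6x$. The costs are as follows.

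| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| first path | 0 | 1 | 5 | 9 |
| second path | 17 | 15 | 13 | 7 |
| total | 17 | 16 | 18 | 16 |

The total is smallest exactly when $t\in\{1,3\}$. In general, the chords of one parabola and the tangents of another single out any prescribed set $B$ of stock levels. If both paths are followed by a subtree whose best incoming stocks form a widely spaced set $Z$, the best incoming stocks for the whole tree form the set $B+Z$. So doubling the tree, and adding $O(|B|)$ nodes, multiplies the number of peaks by $|B|$.

We now make this precise. Fix integers $D_0,\dots,D_k\ge2$, and let $\Lambda=1+\max_lD_l^2$. A *digit system* is a sequence $B=(B_0,\dots,B_k)$ of non-empty sets $B_l\subseteq\{1,\dots,D_l-1\}$ with the following property. Writing

$$Z_l=B_l+\dots+B_k,\qquad Z_{k+1}=\{0\},$$

distinct elements of $Z_{l+1}$ differ by more than $D_l$, for $l=0,\dots,k$. A *step* of $B_l$ is a pair $b'<b$ of consecutive elements of $\{0\}\cup B_l$.

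We will use several digit systems at once. Let $A_l$ be the set of all steps of their $l$-th sets. *Stage $l$* consists of one period for each $(b',b)\in A_l$, in any fixed order, followed by a *closing period*. The period $(b',b)$ has coefficients

$$\hat p=-(b+b')/\Lambda,\qquad\hat c=2b,\qquad\hat f=(D_l-b)^2.$$

The closing period has $\hat p=\Lambda$, and the same $\hat c$ and $\hat f$ as the period before it.

For a digit system $B$, the *fork* $F_l(B)$ consists of two paths through the periods of stage $l$, attached to a common parent.

1. On the *selling path*, the sales bound is $b-b'$ in each period $(b',b)$ that is a step of $B_l$, and $0$ otherwise.
2. On the *producing path*, the sales bound is $D_l$ in the closing period, and $0$ otherwise.

If $l<k$, the fork also includes a copy of $F_{l+1}(B)$ attached to the end of each path. All safety stocks are zero.

Given a solution on $F_l(B)$, let $\varphi'$ and $\varphi''$ be the sums of $\hat pv-\hat cx-\hat fy$ over its selling and producing paths. Define its profit recursively by

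$$\Phi_l=\Lambda\varphi'+\varphi''+\Lambda^2\Phi'_{l+1}+\Lambda\Phi''_{l+1}. \tag{10}$$

Here $\Phi'_{l+1}$ and $\Phi''_{l+1}$ are the profits of the forks that follow the selling and producing paths, and $\Phi_{k+1}$ is minus the stock left at the end of the path. Put

$$\Gamma_{k+1}=0,\qquad\Gamma_l=\Lambda D_l-D_l^2+(\Lambda^2+\Lambda)\Gamma_{l+1},$$

and call $\Gamma_l-\Phi_l$ the *loss* of the solution.

**Lemma 3.1** *Let the stock entering $F_l(B)$ be an integer $s\ge0$.*

1. *The loss of every integral solution is a non-negative integer.*
2. *An integral solution with loss zero exists if and only if $s\in Z_l$.*
3. *In such a solution, the total sales $t$ on the selling path of stage $l$ satisfy $t\in B_l$ and $s-t\in Z_{l+1}$.*

**Proof.** We use downward induction on $l$. For $l=k+1$ the loss is $s$, so statements 1 and 2 hold.

Let $l\le k$ and $D=D_l$. Let $\sigma=\sum(b+b')v$, summed over the selling path. Let $\gamma'$ and $\gamma''$ be the sums of $\hat cx+\hat fy$ over the selling and producing paths, and let $v^*$ be the sales in the closing period of the producing path. By (10) the loss is

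$$\Lambda^2(\Gamma_{l+1}-\Phi'_{l+1})+\Lambda(\Gamma_{l+1}-\Phi''_{l+1})+\Lambda(D-v^*)+\Lambda\gamma'+\big[\sigma+\gamma''-D^2\big]. \tag{11}$$

The first four terms are non-negative multiples of $\Lambda$, and the bracket is an integer no smaller than $-D^2>-\Lambda$. So the loss is a positive integer unless the first four terms vanish.

Suppose that they vanish. Then nothing is produced on the selling path, and $v^*=D$. Let $x$ be the total production on the producing path. By induction the outgoing stocks

$$z'=s-t,\qquad z''=s+x-D$$

both lie in $Z_{l+1}$. As $z''-z'=x+t-D\ge-D$, the spacing of $Z_{l+1}$ forces $z''\ge z'$. Hence $x\ge D-t$, which is positive because $t\le\max B_l<D$.

So there is a set-up on the producing path. Let $2b$ be the smallest unit cost among its set-up periods. Then $b\ge1$ and

$$\gamma''\ge2b(D-t)+(D-b)^2=D^2-t^2+(t-b)^2.$$

The cheapest way to sell $t$ units on the selling path is to fill the steps of $B_l$ in increasing order. As $(b+b')(b-b')=b^2-b'^2$ for each step, this gives $\sigma\ge\psi(t)$, where $\psi$ is the piecewise linear interpolant of $t^2$ at the points of $\{0\}\cup B_l$. The bracket in (11) is therefore at least

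$$\big(\psi(t)-t^2\big)+(t-b)^2\ge0.$$

This proves statement 1. If the loss is zero, then $t=b\ge1$ and $\psi(t)=t^2$, so $t\in B_l$. This proves statement 3, and also that $s\in Z_l$.

Conversely let $s=b+z$ with $b\in B_l$ and $z\in Z_{l+1}$. On the selling path, fill the steps of $B_l$ up to $b$. On the producing path, produce $D-b$ in the period of the step of $B_l$ that ends at $b$, and sell $D$ in the closing period. Both paths pass on the stock $z$, and we continue by induction. All stocks are non-negative, and every term of (11) is zero. ∎

Next we use forks to check conditions on a vector $\xi\in\{0,1\}^m$. Enumerating the vector block by block is a standard device in reductions from satisfiability; see for example [14]. Split $\{1,\dots,m\}$ into consecutive non-empty blocks $I_1,\dots,I_k$ of sizes $m_1,\dots,m_k$.

A *test* is a triple $(g,E,\bar u)$, where

1. $g(\xi)=g_0+\sum_{j=1}^mg_j\xi_j$ has integer coefficients, with $|g_0|\le m$ and $|g_j|\le2$ for $j\geq1$;
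2. $E$ is a non-empty subset of $\{0,2\}$;
3. $\bar u\in\{0,\dots,m\}$.

The vector $\xi$ *passes* the test if $0\le g(\xi)-e\le\bar u$ for some $e\in E$. The *trivial test* is $(0,\{0\},0)$.

**Proposition 3.2** *Given $q$ tests, one of which is trivial, there is a simple instance and a number $\Gamma$ with the following properties.*

1. *$2^k\le n=O\big(q^2\sum_{l=1}^k2^{l+m_l}\big)$, and $\lambda$ is polynomial in $m$ and $\log q$. Each scenario contains at most $k+2$ branching nodes. The construction time is the bound on $n$ times a polynomial in $m$ and $\log q$.*
2. *The optimal value is at most $\Gamma$, with equality if and only if some $\xi$ passes all the tests.*
3. *Each integral solution of value $\Gamma$ determines a vector $\xi$ passing all the tests, and every such $\xi$ arises. For each test there is an affine function $e$ of the sales variables such that, in these solutions, $e\in E$ and $0\le g(\xi)-e\le\bar u$.*

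**Proof.** *The digit systems.* Let $Q=10m$ and $N(\xi)=\sum_jQ^j\xi_j$. Put $j_0=0$, and $j_l=\max I_l$ for $l\geq1$. Take $D_0=2m+4$, and $D_l=2Q^{j_l}$ for $l\ge1$. To the test $(g,E,\bar u)$ we associate

$$B_0=\{m+1-g_0+e:e\in E\},$$
$$B_l=\Big\{1+\sum_{j\in I_l}(Q^j-g_j)\xi_j:\ \xi\in\{0,1\}^{I_l}\Big\}\qquad(l\ge1).$$

All these numbers are positive. We have $\max B_0\le2m+3<D_0$, and $\max B_l\le1+2m+\frac{10}9Q^{j_l}<D_l$ for $l\ge1$. Distinct elements of $Z_{l+1}$ differ by at least $Q^{j_l+1}-2m>D_l$. So $B$ is a digit system, and

$$Z_0=\{N(\xi)-g(\xi)+e+m+k+1:\ \xi\in\{0,1\}^m,\ e\in E\}. \tag{12}$$

*The tree.* At the root, the sales bound and all coefficients are zero. The root has one child for each test. This child has sales bound $\bar u$, zero price, zero unit cost and set-up cost $1$, and the fork $F_0(B)$ of the test is attached to it. The objective is the sum of the $q$ profits $\Phi_0$, minus the number of set-ups in period 2. Let $\Gamma=q\Gamma_0$.

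Stage $l$ has $q2^{l+1}$ paths, each with $|A_l|+1$ nodes. Also $|A_0|\le2q$, and $|A_l|\le q2^{m_l}$ for $l\geq1$. This gives the bounds on $n$. The branching nodes of a scenario are the root, if $q>1$, and the parents of its $k+1$ forks.

*The instance is simple.* Give each child of the root probability $1/q$. Give the selling and producing paths of each fork conditional probabilities $\Lambda/(\Lambda+1)$ and $1/(\Lambda+1)$.

Consider a node of stage $l$ whose route from the root uses $\mu$ selling paths, counting its own path if that is one. Its probability is $\Lambda^\mu/(q(\Lambda+1)^{l+1})$. By (10), its terms are multiplied by $\Lambda^{\mu+l}$ in the objective. Similarly the stock at a leaf is charged $\Lambda^{\mu+k+1}$ per unit. So our objective is the expected profit when

- the set-up cost in period 2 is $q$;
- the coefficients in stage $l$ are $\hat p,\hat c,\hat f$ multiplied by $q\Lambda^l(\Lambda+1)^{l+1}$;
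- the storage cost in the last period is $H=q\Lambda^{k+1}(\Lambda+1)^{k+1}$.

These data depend only on the period. By (1), the expected final stock equals $\sum_i\pi_i(x_i-v_i)$. We may therefore delete the storage cost and add $H$ to every price and every unit production cost, without changing the objective on $X$. As $\hat p\ge-1$, all prices are now non-negative. All numbers have length polynomial in $m$ and $\log q$, and statement 1 follows.

*The optimal solutions.* It suffices to consider integral solutions. By Lemma 3.1 their value is at most $\Gamma$. Equality holds exactly when there is no set-up in period 2 and all $q$ losses are zero.

Take such a solution, and let $s$ be the stock leaving the root. For the trivial test, (12) gives

$$s=N(\xi)+m+k+1$$

for a unique $\xi$. For any test, let $v$ be its sales in period 2 and $t$ its total sales on the selling path of stage 0. Define $e=t-(m+1-g_0)$. By Lemma 3.1, $e\in E$ and $s-v-t\in Z_1$. So for some $\xi'\in\{0,1\}^m$,

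$$s-v=N(\xi')-g(\xi')+e+m+k+1,$$

that is,

$$N(\xi)-N(\xi')=v+e-g(\xi').$$

The left side is a multiple of $Q$, and the right side has absolute value at most $4m+2<Q$. Hence $\xi'=\xi$ and $g(\xi)-e=v\in[0,\bar u]$.

Conversely suppose that $\xi$ passes all the tests. Produce $s=N(\xi)+m+k+1$ at the root. For each test, choose a suitable $e$ and sell $g(\xi)-e$ in period 2. By (12) the remaining stock lies in $Z_0$, so Lemma 3.1 completes the solution with loss zero.

The bounds $x_i\le M$ hold in this solution. Indeed the root production is entirely sold along a scenario that uses only selling paths, and any other lot is smaller than some sales bound $D_l$. ∎

We recall two hypotheses due to Impagliazzo and Paturi [10], in which $m$ is the number of variables. The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time $2^{o(m)}$. The Strong Exponential Time Hypothesis (SETH) states that for each $\delta>0$ there is a clause width $d$ such that $d$-SAT cannot be solved in time $O(2^{(1-\delta)m})$.

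**Theorem 3.3** *Let $\epsilon>0$. The following statements hold for the problem of computing the optimal value of a simple instance of $SULS^3$.*

1. *Under SETH, there is no algorithm with running time $n^{(\frac12-\epsilon)\log n}\lambda^{O(1)}$.*
2. *Under ETH, there is no algorithm with running time $n^{o(\log n)}\lambda^{O(1)}$.*
3. *Under SETH, for each fixed $k\ge2$ there is no algorithm with running time $n^{k-\epsilon}\lambda^{O(1)}$ for trees with at most $k+2$ branching nodes per scenario.*

**Proof.** We may assume that $\epsilon<\frac12$. Take a formula with $m$ variables and clauses of fixed width $d$. We may assume that the clauses are distinct and that no clause mentions a variable twice. For each clause, let $g(\xi)$ be the number of its true literals minus one. Then $\xi$ satisfies the clause if and only if it passes the test $(g,\{0\},m)$. Adding the trivial test, we have $q=O(m^d)$ tests. By Proposition 3.2, the formula is satisfiable if and only if the optimal value is $\Gamma$.

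For statements 1 and 2, add $O(\sqrt m)$ unused variables so that $m=k(k+1)/2$, and take $m_l=k+1-l$. Then $2^k\le n=O(q^2k2^k)$. So $\log n=k+O(\log k)$, and

$$m=\big(\tfrac12+o(1)\big)\log^2n. \tag{13}$$

The construction takes time $2^{o(m)}$, and $\lambda$ is polynomial in $m$. An algorithm as in statement 1 would solve $d$-SAT in time $2^{(1-2\epsilon+o(1))m}$ for every $d$. An algorithm as in statement 2 would solve 3-SAT in time $2^{o(m)}$.

For statement 3, take $k$ blocks of size at most $\lceil m/k\rceil$. Then $n$ and the construction time are at most $2^{m/k}m^{O(1)}$. The assumed algorithm would solve $d$-SAT in time $2^{(1-\epsilon/k)m}m^{O(1)}$ for every $d$. ∎

Thus under SETH the constant $\frac12$ in Theorem 2.1 is exact, and the exponent in the first part of Corollary 2.6 is correct up to an additive constant. On the other hand, Theorem 2.1 shows that $SULS^3$ is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.

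## 4 The Convex Hull

For a single scenario with non-decreasing safety stocks, [13] gives an extended formulation of size $O(n^2)$. The construction of Section 3 shows that no polynomial bound holds on a tree, even with zero safety stocks.

The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the smallest number of inequalities describing a polyhedron of which $P$ is an affine image. It does not increase on passing to a face or to an affine image. We use the theorem of Kaibel and Weltge [11] that the correlation polytope

$$\mathrm{COR}(m)=\mathrm{conv}\{(\xi_i\xi_j)_{1\le i\le j\le m}:\ \xi\in\{0,1\}^m\}$$

has extension complexity at least $1.5^m$.

**Theorem 4.1** *For infinitely many $n$ there is an instance of $SULS^3$ with $n$ nodes, zero initial stock and zero safety stocks for which*

$$\mathrm{xc}(\mathrm{conv}(X))\ge n^{0.29\log n}.$$

**Proof.** Let $m=k(k+1)/2$ and $m_l=k+1-l$. Apply Proposition 3.2 to the trivial test and the tests

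$$(\xi_i+\xi_j,\ \{0,2\},\ 1),\qquad1\le i\le j\le m.$$

As $q=O(m^2)$, equation (13) holds. Every $\xi$ passes all these tests. Moreover, the only $e\in\{0,2\}$ with $0\le\xi_i+\xi_j-e\le1$ is $e=2\xi_i\xi_j$.

Let $F$ be the face of $\mathrm{conv}(X)$ on which the objective equals $\Gamma$. It is the convex hull of the integral solutions of value $\Gamma$. Let $e_{ij}$ be the affine function given by Proposition 3.2(3) for the test $(i,j)$. The affine map $(e_{ij}/2)_{i\le j}$ sends these solutions onto the points $(\xi_i\xi_j)_{i\le j}$, and so sends $F$ onto $\mathrm{COR}(m)$. By (13),

$$\mathrm{xc}(\mathrm{conv}(X))\ge1.5^m=n^{(\frac12\log1.5+o(1))\log n}.$$

As $\frac12\log1.5>0.292$, the result holds for all large $k$. ∎

## 5 Extensions

The algorithm covers somewhat more than we have stated. Several customer classes or several suppliers at a node can be modelled by replacing the node with a path, with the suppliers first. So concave piecewise linear revenues and production costs are allowed, provided that their pieces are counted in $n$. The counting argument also applies to any continuous piecewise linear stock cost that is eventually non-decreasing, and thus to backlogging, again with the pieces counted in $n$.

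The lower bounds need quantities that are not polynomially bounded, since otherwise the problem is solved in polynomial time by tabulating over integral stock levels. The construction also uses costs that vary greatly from one period to the next, and very unequal probabilities. We do not know whether the problem becomes polynomial with stationary costs or with equally likely branches.

Two other questions remain open. Lemma 2.4 relies on unlimited production, so our algorithm says nothing about constant capacities, for which the fixed-demand problem on a tree is polynomial [4]. Also the breakpoints in (5) depend on the objective, so the recursion does not directly give an extended formulation. It would be interesting to know whether Theorem 4.1 is matched by a formulation of size $n^{O(\log n)}$.
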